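\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eos}{\ensuremath{\langle\mathrm{eos}\rangle}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ins}[1]{\mathsf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Consistency of a Decoding Algorithm With Respect to\\
All Recurrent Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model that produces only finite sequences can produce infinite ones once it is paired with a decoding algorithm. \citet{welleck} proved this for algorithms that discard the least probable token. We determine exactly which single-pass algorithms have this defect: the worst-case probability of non-termination equals the worst-case probability that the algorithm accumulates infinite squared Hellinger distance from the model. It follows that every incomplete algorithm that does not force termination can fail with probability arbitrarily close to one, whichever tokens it discards. It also follows that a memoryless algorithm is always consistent if and only if its termination probability is at least a constant multiple of its squared Hellinger distance from the model. Under mild regularity conditions, one fixed ReLU network witnesses every violation of this criterion. A single hidden unit suffices for sampling at any temperature other than one, and for the consistent top-$k$ and nucleus variants that were proposed as remedies. We give a repair that is optimal up to a constant factor among memoryless algorithms.
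\end{abstract}

\section{Introduction}

Text is rarely generated from a neural language model by sampling the model's own distribution. The next-token probabilities are first truncated or rescaled, as in top-$k$ sampling \citep{fan}, nucleus sampling \citep{holtzman} and temperature sampling. These local changes distort the distribution over whole sequences \citep{gareev,kempton}, and they can destroy \emph{consistency}, the property that generation ends with probability one \citep{chen18}. This paper asks which changes destroy it.

\citet[Theorem~3.4]{welleck} gave a sufficient condition for failure. They built a consistent recurrent model that always ranks the termination token \eos{} last, so that an algorithm restricted to the $|V|-1$ most probable tokens never stops. As a remedy, they proposed keeping \eos{} among the candidates. \citet{choi} formalized this class of algorithms as \emph{incomplete probable} decoding and designed models that terminate under all of its members. \citet{du} characterized when a given model is consistent and proved that transformers are. More recently, \citet{chen26} studied the probability that a sampler stays on a given repetition loop. To our knowledge, no necessary and sufficient condition was known for a decoding algorithm to preserve the consistency of every model.

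Our main result is such a condition. It applies to single-pass algorithms with arbitrary memory and bounded lookahead, and it gives an exact formula for the worst-case probability of non-termination (Theorem~\ref{thm:main}). The mechanism does not require \eos{} to be excluded. A model can test whether its prefix looks like one of its own samples, and stop only if it does. Such a model is consistent, yet it defeats an algorithm whose output is distinguishable from the model's. The link between distinguishability and Hellinger distance is classical \citep{kakutani,kls}; our contribution is to show that it decides consistency under decoding.

From the formula we derive two strengthenings of the theorem of \citet{welleck}. First, their restriction on \emph{which} tokens are discarded can be removed. Any incomplete algorithm fails unless it forces termination (Theorem~\ref{thm:incomplete}). Second, memoryless algorithms, complete or not, obey a zero--one law that is decided by a single inequality (Theorem~\ref{thm:memoryless}). The inequality shows that keeping \eos{} is not enough, and it tells us how much termination probability must be added.

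We then realize the failures in finite networks. One ReLU network, with only its initial state varying, defeats every regular memoryless algorithm that violates the inequality (Theorem~\ref{thm:relu}). For the familiar algorithms, one hidden unit is enough, and the model's own lengths have an exponential tail. If that unit is capped at $B$, the tail bound is unchanged, while the decoded length is exponential in $B$ (Theorem~\ref{thm:unit}).

\section{Background}

Let $V$ be a finite vocabulary containing \eos. We call the elements of $\Sigma=V\setminus\{\eos\}$ \emph{ordinary} tokens and assume $m=|\Sigma|\ge2$. Let $\Delta$ be the set of distributions on $V$, and $\Delta^\circ$ the set of those with full support.

\begin{definition}[Sequence]
A sequence $Y=(y_1,y_2,\ldots)$ is either a finite word over $\Sigma$ followed by \eos, or an element of $\Sigma^\infty$. Its length $|Y|$ counts \eos. A prefix is a word $w\in\Sigma^*$. For a distribution $p$ on sequences, $p(w)$ is the probability that $Y$ begins with $w$.
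\end{definition}

For a distribution $r$ on $\Sigma$, let $\pi_{r,\varepsilon}$ give probability $\varepsilon$ to \eos{} and $(1-\varepsilon)r(v)$ to each $v\in\Sigma$. We write $\pi_\varepsilon$ when $r$ is uniform. The squared Hellinger distance is
\[
H^2(\pi,\pi')=\tfrac12\sum_v\Big(\sqrt{\pi(v)}-\sqrt{\pi'(v)}\Big)^2=1-\sum_v\sqrt{\pi(v)\pi'(v)} .
\]
It lies in $[0,1]$ and is at most the total variation distance.

\subsection{Recurrent Language Models}

\begin{definition}[Recurrent language model]
A recurrent language model (LM) $p$ has an initial state $h_0$ in a Euclidean space and computes
\[
p_t(v)=p(v\mid y_{<t})\propto\exp(u_v^\top h_{t-1}+c_v),\qquad h_t=f(y_t,h_{t-1}),
\]
where each $f(v,\cdot)$ is continuous. It is a \emph{ReLU LM} if $f$ is a finite feed-forward ReLU network applied to $h_{t-1}$ and the one-hot vector $e(y_t)$. It is \emph{consistent} if $p(|Y|=\infty)=0$.\footnote{\citet{welleck} also require any two positions to be dependent. If finished sequences are padded with \eos, this is automatic: for $i<j$, the events $y_i=\eos$ and $y_j\neq\eos$ are disjoint and both have positive probability.}
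\end{definition}

We suppress the context, which enters only through $h_0$. A model that is consistent under a context distribution is consistent for almost every context, so our guarantees carry over by averaging. Our counterexamples use the same $h_0$ for all contexts, so they hold under every context distribution.

\begin{remark}\label{rem:universal}
Every assignment $w\mapsto p(\cdot\mid w)\in\Delta^\circ$ is computed by a recurrent LM. Fix a bijection $\iota:\Sigma\to\{1,\ldots,m\}$ and number the prefixes by
\begin{equation}\label{eq:index}
n(\text{empty word})=0,\qquad n(wv)=m\,n(w)+\iota(v).
\end{equation}
This is a bijection onto the nonnegative integers. Let $Z$ be the piecewise linear interpolation of $n(w)\mapsto\log p(\cdot\mid w)$. The state $(n,Z(n))$ is updated continuously and contains the logits.
\end{remark}

We use this general class in \S\ref{sec:main} and \S\ref{sec:repair}, and restrict to ReLU LMs in \S\ref{sec:networks}.

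\subsection{Decoding Algorithms}

\begin{definition}[Single-pass decoding algorithm]\label{def:decoder}
A decoding algorithm $\F$ with lookahead $d\in\{0,1,\ldots\}$ specifies, for every model $p$ and prefix $y_{<t}$, a distribution $q_t\in\Delta$ from which $y_t$ is drawn. This distribution may depend arbitrarily on $y_{<t}$. It depends on the model only through the conditionals $p(\cdot\mid y_{<s}w)$ with $s\le t$, $w\in\Sigma^*$ and $|w|\le d$. We write $q$ for the induced distribution on sequences.
\end{definition}

Repetition penalties and adaptive truncation rules are examples with $d=0$. Beam search does not commit to one token per step and falls outside the definition; we return to it in \S\ref{sec:unit}.

\paragraph{Memoryless decoding.}
Most algorithms in use transform the current distribution by a fixed rule, called a sampling adapter by \citet{meister}.

\begin{definition}[Memoryless decoding]
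An algorithm is memoryless if $q_t=\varphi(p_t)$ for a map $\varphi:\Delta^\circ\to\Delta$.
\end{definition}

Sampling at temperature $\tau>0$ has $\varphi(\pi)\propto\pi^{1/\tau}$. Top-$k$ sampling renormalizes $\pi$ on its $k$ most probable tokens, and nucleus sampling renormalizes it on the smallest set of most probable tokens with mass above $\mu$. The \emph{consistent top-$k$} and \emph{consistent nucleus} algorithms of \citet{welleck} add \eos{} to these sets before renormalizing.

\paragraph{Incompleteness.}
The following notion is due to \citet{welleck}.

\begin{definition}[Incomplete decoding]
An algorithm is incomplete if, for every model and prefix, $q_t(v)=0$ for at least one $v\in V$.
\end{definition}

Incompleteness alone cannot imply non-termination, because an algorithm that always outputs \eos{} is incomplete. We need to exclude algorithms that stop against the model's advice.

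\begin{definition}[Non-forcing decoding]
Let $\omega(\varepsilon)$ be the supremum of $q_t(\eos)$ over all models and prefixes for which $p_t=\pi_{\varepsilon'}$ with $\varepsilon'\le\varepsilon$. An algorithm is non-forcing if $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.
\end{definition}

An algorithm restricted to the $|V|-1$ most probable tokens has $\omega(\varepsilon)=0$ for $\varepsilon<1/|V|$. An algorithm that renormalizes $p_t$ on a set containing an ordinary token has $\omega(\varepsilon)\le m\varepsilon/(1-\varepsilon)$, however the set is chosen. Both are non-forcing. A length cap is forcing.

\section{Characterizing the Consistency of a Decoding Algorithm}\label{sec:main}

\paragraph{Worst-case inconsistency.}
We measure an algorithm by the most probability it can move to infinite sequences.

\begin{definition}[Universal consistency]
Let
\[
\rho(\F)=\sup\{\,q(|Y|=\infty): p\text{ is a consistent recurrent LM}\,\}.
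\]
The algorithm $\F$ is universally consistent if $\rho(\F)=0$.
\end{definition}

\begin{definition}[Total distortion]
The total distortion of $\F$ on a model $p$ along a sequence $Y$ is
\[
D=\sum_{t\le|Y|}H^2(p_t,q_t)\in[0,\infty].
\]
\end{definition}

Note that $D=\infty$ implies $|Y|=\infty$. We need two lemmas, which hold for every model and algorithm.

\begin{lemma}\label{lem:stop}
$\E_q\sum_{t\le|Y|}q_t(\eos)=q(|Y|<\infty)$.
\end{lemma}
\begin{proof}
The expectation of $\one\{|Y|\ge t\}\,q_t(\eos)$ is $q(|Y|=t)$. Sum over $t$.
\end{proof}

The second lemma is a form of the criterion of \citet{kls}. Appendix~\ref{app:lemma} gives a proof for completeness.

\begin{lemma}\label{lem:kls}
Let $L_n=\prod_{t\le\min(n,|Y|)}p_t(y_t)/q_t(y_t)$. With $q$-probability one, $L_n$ tends to zero if $D=\infty$, and to a positive limit if $D<\infty$.
\end{lemma}

\paragraph{An exact formula.}
The supremum defining $\rho$ is constrained by consistency, a global property of the model. The next theorem removes that constraint.

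\begin{theorem}[Characterization of consistency]\label{thm:main}
For every single-pass decoding algorithm $\F$,
\[
\rho(\F)=\sup_p\,q(D=\infty),
\]
where $p$ ranges over all recurrent LMs, consistent or not. In particular, $\F$ is universally consistent if and only if its total distortion is almost surely finite on every model.
\end{theorem}

\begin{proof}
Let $p$ be consistent. For every $c>0$ and $n$,
\[
q\Big(|Y|=\infty,\ \inf_k L_k\ge c\Big)\le\sum_{w\in\Sigma^n:\ p(w)\ge c\,q(w)}q(w)\le\frac{p(|Y|>n)}{c}.
\]
The right side tends to zero as $n\to\infty$. By Lemma~\ref{lem:kls}, $\inf_kL_k>0$ almost surely on $\{D<\infty\}$. Hence $q(|Y|=\infty,\,D<\infty)=0$, which proves ``$\le$''.

For the reverse inequality, let $p$ be any model and let $\delta>0$. We turn $p$ into a consistent model $p'$. By Lemma~\ref{lem:kls}, there are $n_1<n_2<\cdots$ such that
\[
q\big(D=\infty,\ L_{n_j}>2^{-j}\big)\le\delta2^{-j}\qquad(j\ge1).
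\]
Say that $w\in\Sigma^{n_j}$ \emph{passes test $j$} if $p(w)\le2^{-j}q(w)$. Let $G$ be the set of $y\in\Sigma^\infty$ such that $y_{\le n_j}$ passes test $j$ for every $j$. A union bound gives $q(G)\ge q(D=\infty)-\delta$. Summing over the words that pass test $j$ gives $p(G)\le2^{-j}$ for all $j$, so $p(G)=0$.

Call a prefix \emph{rejected} if, for some $j$, it has length at least $n_j+d$ and its first $n_j$ tokens fail test $j$. Every extension of a rejected prefix is rejected. Let $p'$ be uniform on $V$ at rejected prefixes and agree with $p$ elsewhere. This is a recurrent LM by Remark~\ref{rem:universal}. Let $q'$ be the distribution that $\F$ induces from $p'$.

If $y\in G$ and $|w|\le d$, then $y_{<s}w$ is not rejected. Indeed, if its length is at least $n_j+d$, then $s-1\ge n_j$, so its first $n_j$ tokens are those of $y$. Thus the algorithm receives the same input from $p$ and $p'$ along $y$, and
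\[
p'(y_{\le n})=p(y_{\le n}),\qquad q'(y_{\le n})=q(y_{\le n})\qquad\text{for all }y\in G\text{ and all }n.
\]
The set $G$ is the decreasing intersection of the events that $Y_{\le n}$ is a prefix of some member of $G$. Therefore $p'(G)=p(G)=0$ and $q'(G)=q(G)$.

Every infinite sequence outside $G$ has a rejected prefix. There are countably many such prefixes, and after each of them $p'$ stops with probability $1/|V|$ at every step. So $p'(\Sigma^\infty\setminus G)=0$, and $p'$ is consistent. Finally,
\[
q'(|Y|=\infty)\ge q'(G)\ge q(D=\infty)-\delta. \qedhere
\]
\end{proof}

\paragraph{Incomplete decoding.}
To defeat an algorithm, it now suffices to make its distortions sum to infinity while its termination probabilities sum to a small number. An incomplete algorithm may choose adaptively between discarding \eos{} and discarding something else, so the model must respond to that choice.

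\begin{theorem}[Inconsistency of all non-forcing incomplete algorithms]\label{thm:incomplete}
If $\F$ is incomplete and non-forcing, then $\rho(\F)=1$. That is, for every $\delta>0$ there is a consistent recurrent LM with $q(|Y|=\infty)\ge1-\delta$.
\end{theorem}

\begin{proof}
Fix $\delta>0$ and choose $\frac12\ge\varepsilon_1>\varepsilon_2>\cdots>0$ with $\sum_j\omega(\varepsilon_j)\le\delta/(d+1)$. Along a prefix, call step $s$ \emph{open} if $q_s(\eos)>0$. Define a model by
\[
p(\cdot\mid y_{<t})=\pi_{\varepsilon_{j(t)}},\qquad j(t)=1+\#\{s\le t-1-d:\ s\text{ is open}\}.
\]
For $s\le t-1-d$, the distribution $q_s$ uses only conditionals at prefixes of length at most $t-2$. The model is therefore well defined by induction on the length of the prefix.

If $t$ is the $i$-th open step, then $j(t)\ge\max(1,i-d)$. So along every sequence,
\[
\sum_tq_t(\eos)\le\sum_{i\ge1}\omega\big(\varepsilon_{\max(1,i-d)}\big)\le\delta ,
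\]
and Lemma~\ref{lem:stop} gives $q(|Y|=\infty)\ge1-\delta$.

We claim that $D=\infty$ on every infinite sequence. Whenever $q_t(v)=0$, we have $H^2(p_t,q_t)\ge p_t(v)/2$. At an open step, incompleteness forces an ordinary token to be discarded, so the step contributes at least $1/(4m)$ to $D$. This proves the claim if there are infinitely many open steps. Otherwise $j(t)$ is eventually a constant $j$, and all but finitely many steps discard \eos{} and contribute at least $\varepsilon_j/2$.

Hence $q(D=\infty)\ge1-\delta$. Since $\delta$ is arbitrary, Theorem~\ref{thm:main} gives $\rho(\F)=1$.
\end{proof}

The single-pass algorithms treated by \citet{welleck} and \citet{choi} have $\omega(\varepsilon_1)=0$ for small $\varepsilon_1$. In that case no step is open, the model above is already consistent, and we recover failure with probability exactly one. In general $1-\delta$ cannot be replaced by $1$, because the algorithm may give \eos{} positive probability at the first step.

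\paragraph{A zero--one law.}
For memoryless algorithms, the characterization reduces to an inequality about a single step. No continuity or symmetry of $\varphi$ is assumed.

\begin{theorem}[Consistency of a memoryless algorithm]\label{thm:memoryless}
Let $\F$ be memoryless with rule $\varphi$. If there is $\kappa<\infty$ such that
\begin{equation}\label{eq:star}
H^2\big(\pi,\varphi(\pi)\big)\le\kappa\,\varphi(\pi)(\eos)\qquad\text{for all }\pi\in\Delta^\circ,\tag{$\star$}
\end{equation}
then $\rho(\F)=0$. Otherwise $\rho(\F)=1$.
\end{theorem}

\begin{proof}
Under \eqref{eq:star}, Lemma~\ref{lem:stop} gives $\E_qD\le\kappa$ for every model. So $\rho(\F)=0$ by Theorem~\ref{thm:main}.

Suppose no such $\kappa$ exists, and fix $\delta>0$. For each $j\ge1$, choose $\pi^j\in\Delta^\circ$ with
\begin{equation}\label{eq:bad}
\varphi(\pi^j)(\eos)<\delta2^{-j-1}D_j,\qquad\text{where }D_j=H^2\big(\pi^j,\varphi(\pi^j)\big).
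\end{equation}
Then $0<D_j\le1$, so $N_j=\lceil1/D_j\rceil$ satisfies $1\le N_jD_j\le2$. Consider the model that predicts $\pi^1$ for $N_1$ steps, then $\pi^2$ for $N_2$ steps, and so on. Along every infinite sequence, $D=\sum_jN_jD_j=\infty$. Along every sequence, $\sum_tq_t(\eos)\le\delta$. By Lemma~\ref{lem:stop}, $q(D=\infty)\ge1-\delta$, and Theorem~\ref{thm:main} gives $\rho(\F)=1$.
\end{proof}

\begin{remark}
The criterion gives sharp thresholds. For $a>0$, consider the rule that outputs a most probable token $v^*$ with probability $s=\pi(\eos)^a$, and samples from $\pi$ otherwise. It is universally consistent if and only if $a\ge\frac12$. For sufficiency, note that
\[
H^2(\pi,\varphi(\pi))\le\frac12\sum_v\frac{(\varphi(\pi)(v)-\pi(v))^2}{\pi(v)}\le\frac{|V|s^2}{2},
\qquad\varphi(\pi)(\eos)\ge(1-2^{-a})\,\pi(\eos).
\]
For necessity, take $\pi=\pi_\varepsilon$ with small $\varepsilon$. The mass of $v^*$ grows by at least $s/2$, so $H^2\ge\varepsilon^{2a}/32$, while $\varphi(\pi)(\eos)\le\varepsilon$.
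\end{remark}

\section{Repairing the Inconsistency}\label{sec:repair}

Consistency can be restored by changing the algorithm or by restricting the model. We give a necessary and sufficient condition for each approach.

\subsection{Compensated Sampling Algorithms}

We first separate the decision to stop from the choice of an ordinary token. Write
\[
\varphi(\pi_{r,\varepsilon})=\pi_{r',\varepsilon'},
\]
with the convention that $r'=r$ when $\varepsilon'=1$.

\begin{theorem}\label{thm:split}
A memoryless algorithm is universally consistent if and only if there is $c>0$ such that
\[
\varepsilon'\ge c\,\big(\varepsilon+H^2(r,r')\big)\qquad\text{for all }\pi_{r,\varepsilon}\in\Delta^\circ .
\]
\end{theorem}

The proof is in Appendix~\ref{app:repair}. Keeping \eos{} among the candidates supplies the term $\varepsilon$, but not the term $H^2(r,r')$.

\begin{corollary}\label{cor:examples}
We have $\rho=1$ for temperature sampling with $\tau\ne1$, for consistent nucleus sampling with $\mu<1$, and for consistent top-$k$ sampling with $1\le k\le|V|-2$. Consistent top-$k$ sampling with $k\ge|V|-1$ has $\rho=0$.
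\end{corollary}

\begin{proof}
Fix $r$ with full support on $\Sigma$ and a token $a$ with $r(a)>\frac12$. For nucleus sampling, require also $r(a)>\mu$. Let $\varepsilon$ be sufficiently small.

Under temperature sampling, $\varepsilon'\le(4\varepsilon)^{1/\tau}$, and $r'\propto r^{1/\tau}$ does not depend on $\varepsilon$. Moreover $r'(a)>r(a)$ if $\tau<1$, and $r'(a)<r(a)$ if $\tau>1$. The two truncation rules keep $a$ and discard another ordinary token, so $\varepsilon'\le4\varepsilon$ and $r'(a)\ge r(a)/(1-\min_vr(v))$. In each case, as $\varepsilon\to0$, we have $\varepsilon'\to0$ while $H^2(r,r')$ stays bounded away from zero. Theorems~\ref{thm:split} and~\ref{thm:memoryless} give $\rho=1$.

For $k\ge|V|-1$ and any $\pi_{r,\varepsilon}$, at most one token is discarded, and its probability is at most $\varepsilon$. So $H^2\le\varepsilon\le\varepsilon'$, which is \eqref{eq:star}.
\end{proof}

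Theorem~4.1 of \citet{welleck} shows that their two variants terminate on models with bounded hidden states. The text that follows it asserts the same for every consistent recurrent LM, and Corollary~\ref{cor:examples} shows that this extension is false. The case $\tau<1$ of the corollary can also be approached directly, through models whose termination probability decays like $1/t$, such as Example~2.5 of \citet{du}. That argument does not apply to $\tau>1$, which \emph{raises} small termination probabilities.

\begin{definition}[Compensated sampling]
Fix $c\in(0,1]$ and any memoryless rule for choosing $r'$, such as top-$k$ truncation of $r$. Compensated sampling outputs \eos{} with probability $\varepsilon'=\max\{\varepsilon,\,cH^2(r,r')\}$, and samples from $r'$ otherwise.
\end{definition}

By Theorem~\ref{thm:split}, compensated sampling is universally consistent. By the same theorem, any universally consistent memoryless algorithm with the same $r'$ has a termination probability at least a constant multiple of this one.

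\subsection{Models That Terminate Along Every Path}

We can also identify exactly the models on which keeping \eos{} is always enough.

\begin{theorem}\label{thm:models}
A recurrent LM $p$ satisfies $q(|Y|=\infty)=0$ for every algorithm with $q_t(\eos)\ge p_t(\eos)$ at all prefixes if and only if
\[
\sum_tp(\eos\mid y_{<t})=\infty\qquad\text{for every }y\in\Sigma^\infty.
\]
\end{theorem}

The proof is in Appendix~\ref{app:repair}. The condition is a pathwise version of the one in Proposition~4.3 of \citet{du}. It holds for models with bounded hidden states, and for the self-terminating models of \citet{welleck} and \citet{choi}.

\section{Validation on Finite Networks}\label{sec:networks}

The counterexamples of \S\ref{sec:main} use the general transition functions of Remark~\ref{rem:universal}. We now show that finite networks exhibit the same failures. The first construction (\S\ref{sec:unit}) is explicit and quantitative. The second (\S\ref{sec:relu}) shows that criterion \eqref{eq:star} remains exact for ReLU LMs, for all regular algorithms.

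\subsection{Inconsistency With One Hidden Unit}\label{sec:unit}

\begin{definition}[Biased decoding]
An algorithm is biased if there are a full-support distribution $r$ on $\Sigma$, a set $S\subset\Sigma$ and constants $\eta,\gamma,A,\varepsilon_0>0$ with the following property. For every model whose conditionals all have the form $\pi_{r,\varepsilon}$ with $\varepsilon\le\varepsilon_0$, and for every prefix,
\[
q_t(S)\ge r(S)+2\eta\qquad\text{and}\qquad q_t(\eos)\le A\,p_t(\eos)^\gamma .
\]
\end{definition}

A biased algorithm may have memory. The proof of Corollary~\ref{cor:examples} shows that its three inconsistent families are biased, with $S=\Sigma\setminus\{a\}$ for $\tau>1$ and $S=\{a\}$ otherwise.

For $v\in V$, let $x(v)=\one\{v\in S\}-r(S)-\eta$. Given $c\in\mathbb{R}$ and a cap $B\in[0,\infty]$, consider the network with scalar state
\begin{equation}\label{eq:unit}
h_0=0,\qquad h_t=\min\big\{B,\ \max\{0,\ h_{t-1}+x(y_t)\}\big\}.
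\end{equation}
In state $h$, it gives logit $\log r(v)$ to each $v\in\Sigma$ and logit $-h-c$ to \eos. Its conditional is thus $\pi_{r,\varepsilon(h)}$ with $\varepsilon(h)=1/(1+e^{h+c})$.

For $B=\infty$, this is a single ReLU unit running the queueing recursion of \citet{lindley}. It tracks the excess of tokens from $S$, much as a watermark detector does \citep{kirchenbauer}. \citet[Example~2.4]{du} used a ReLU unit that always counts upward to obtain an inconsistent model. Here the unit drifts down under the model and up under the algorithm.

\begin{theorem}\label{thm:unit}
Let $\F$ be biased, let $\theta=\min(\gamma,4\eta)$, and let $\delta>0$. There are $c$ and $\beta<1$ such that, for every $B\in[0,\infty]$ and every $n$, the network \eqref{eq:unit} satisfies
\[
p(|Y|>n)\le\beta^n\qquad\text{and}\qquad q(|Y|\le n)\le\delta\,\big(1+ne^{-\theta B}\big).
\]
In particular, $q(|Y|=\infty)\ge1-\delta$ if $B=\infty$, and $q(|Y|>e^{\theta B})\ge1-2\delta$ if $B<\infty$.
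\end{theorem}

\begin{proof}
We use the lemma of \citet{hoeffding}: if $X$ takes values in an interval of length one, then $\E e^{sX}\le e^{s\E X+s^2/8}$ for all real $s$. Note that $|x(v)|\le1$, since $r(S)+2\eta\le1$.

\emph{The algorithm.} Under $q_t$, the mean of $x$ is at least $\eta$. Hence
\[
\E_{q_t}e^{-\theta x}\le e^{-\theta\eta+\theta^2/8}\le\beta_1:=e^{-\theta\eta/2}.
\]
Choose $c$ so that $e^{-c}\le\varepsilon_0$ and $Ae^{-\gamma c}\le\delta(1-\beta_1)$. The first condition ensures that the bounds in the definition of bias apply to the network. Let $a_t=\E_q[e^{-\theta h_t}\one\{|Y|>t\}]$, so that $a_0=1$. From \eqref{eq:unit},
\[
e^{-\theta h_t}\le e^{-\theta(h_{t-1}+x(y_t))}+e^{-\theta B}.
\]
Thus $a_t\le\beta_1a_{t-1}+e^{-\theta B}$, and so $a_t\le\beta_1^t+e^{-\theta B}/(1-\beta_1)$. Since $q_{t+1}(\eos)\le Ae^{-\gamma c}e^{-\theta h_t}$,
\[
q(|Y|\le n)\le Ae^{-\gamma c}\sum_{t=0}^{n-1}a_t\le\delta\,(1+ne^{-\theta B}).
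\]

\emph{The model.} Given that $y_t\neq\eos$, the token $y_t$ has law $r$, under which $x$ has mean $-\eta$. Hence $\E_re^{4\eta x}\le\beta_2:=e^{-2\eta^2}$. Put
\[
M=e^{8\eta}/\varepsilon(1),\qquad W(h)=e^{4\eta h}+M,
\]
and let $U(h)$ be the expectation of $W(h_t)\one\{y_t\ne\eos\}$ under $p$, given $h_{t-1}=h$. If $h\ge1$, then $h_t\le h+x(y_t)$, so $U(h)\le\beta_2e^{4\eta h}+M$. If $h<1$, then $h_t\le2$ and $\varepsilon(h)\ge\varepsilon(1)$, so $U(h)\le(1-\varepsilon(1))(e^{8\eta}+M)\le M$. In both cases, using $W(h)\le(1+M)e^{4\eta h}$,
\[
U(h)\le W(h)-(1-\beta_2)e^{4\eta h}\le\beta\,W(h),\qquad\text{where }\beta=1-\frac{1-\beta_2}{1+M}.
\]
By induction, $\E_p[W(h_n)\one\{|Y|>n\}]\le\beta^nW(0)$. As $W(h_n)\ge W(0)$, this gives $p(|Y|>n)\le\beta^n$.
\end{proof}

\paragraph{Bounded states.}
For finite $B$, consistent top-$k$ and nucleus sampling do terminate, but they typically need more than $e^{\theta B}$ steps. The model's own mean length is at most $1/(1-\beta)$ for every $B$. Exponential growth in $B$ is the correct order for this network, because $q_t(\eos)\ge p_t(\eos)\ge\varepsilon(B)$ bounds the mean decoded length by $1+e^{B+c}$.

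If $c$ is also large enough that $e^{-c}<\min_vr(v)$, then \eos{} is always ranked last. The same bounded network then defeats, with probability one, every algorithm covered by Theorem~3.4 of \citet{welleck}. This includes beam search of width at most $|V|-1$.

\paragraph{Non-termination without loops.}
Under temperature sampling from this network, each ordinary token has probability at most $\max_vr'(v)<1$ at every step. Every individual infinite sequence therefore has probability zero, and so does the countable set of eventually periodic ones. The failure is thus different from locking into a fixed loop, the event studied by \citet{chen26}.

\subsection{One Network for All Regular Algorithms}\label{sec:relu}

Call a distribution \emph{dyadic} if it is the softmax of a vector of dyadic rationals. For an integer $s\ge0$, let $\sigma_s$ be the distribution with logit $0$ on $\Sigma$ and logit $-2^s$ at \eos.

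\begin{definition}[Regular decoding]
A memoryless rule $\varphi$ is regular if
\begin{enumerate}
\item[(R1)] every $\pi\in\Delta^\circ$ is the limit of dyadic distributions $\pi^{(n)}$ with $\varphi(\pi^{(n)})\to\varphi(\pi)$, and
\item[(R2)] $\sum_s\varphi(\sigma_s)(\eos)<\infty$.
\end{enumerate}
\end{definition}

Every continuous rule satisfies (R1). Condition (R2) holds as soon as $\varphi(\pi_\varepsilon)(\eos)=O\big((\log\log\frac1\varepsilon)^{-2}\big)$ as $\varepsilon\to0$.

\begin{theorem}\label{thm:relu}
There are a ReLU transition network and an output layer, with rational weights depending only on $V$, that have the following property. For every regular $\varphi$ that violates \eqref{eq:star} and every $\delta>0$, some real initial state $h_0$ yields a consistent model with $q(|Y|=\infty)\ge1-\delta$.

Consequently, a regular rule preserves the consistency of all consistent ReLU LMs if and only if it satisfies \eqref{eq:star}.
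\end{theorem}

The proof is in Appendix~\ref{app:relu}. The network simulates the counterexample of Theorem~\ref{thm:memoryless} slowly. Between simulated steps, it outputs distributions $\sigma_s$, on which the algorithm rarely stops.

\begin{remark}
Condition (R2) cannot be omitted. Consider the continuous rule that outputs \eos{} with probability $1/\log(e+\max_v|\log\pi(v)|)$, and a fixed ordinary token otherwise. It violates \eqref{eq:star} along $\pi_\varepsilon$ as $\varepsilon\to0$. However, a ReLU network is Lipschitz, so its logits grow at most exponentially in $t$. Hence $q_t(\eos)\ge c/t$ for some $c>0$, and decoding terminates by Lemma~\ref{lem:stop}.
\end{remark}

\section{Future Directions}

For algorithms with memory, we have finite-network counterexamples only in the biased case. We do not know whether Theorem~\ref{thm:incomplete} holds within ReLU LMs under a suitable rate for $\omega$. It would also be useful to characterize algorithms that keep several hypotheses for an unbounded time. Finally, all of our counterexamples are constructed by hand. Whether trained models lower their termination probability in response to distorted text, as the network \eqref{eq:unit} does, is an empirical question that we have not tested.

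\section{Conclusion}

A single-pass decoding algorithm preserves the consistency of all recurrent language models exactly when its total Hellinger distortion is almost surely finite on every model. This extends the inconsistency theorem of \citet{welleck} to all non-forcing incomplete algorithms, and it yields a one-step criterion for memoryless ones. The resulting failures occur in finite ReLU networks, including for algorithms that never discard the termination token. To avoid them, a memoryless algorithm must stop with probability at least proportional to the distortion it introduces.

\appendix

\section{Proof of Lemma~\ref{lem:kls}}\label{app:lemma}

All expectations are under $q$, and $\E_{t-1}$ conditions on the first $t-1$ steps. For $t\le|Y|$, put
\[
X_t=\sqrt{p_t(y_t)/q_t(y_t)}-1,\qquad H_t^2=H^2(p_t,q_t),
\]
and set both to zero for $t>|Y|$. Then $H_t^2$ is determined by the first $t-1$ steps. Since $p_t$ has full support, $X_t>-1$ and $H_t^2<1$. The two expressions for the Hellinger distance give
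\[
\E_{t-1}X_t=-H_t^2,\qquad\E_{t-1}X_t^2\le2H_t^2 .
\]
Also $\sqrt{L_n}=\prod_{t\le n}(1+X_t)$.

It follows that $\sqrt{L_n}/\prod_{t\le n}(1-H_t^2)$ is a nonnegative martingale, so it has a finite limit almost surely. On $\{D=\infty\}$ the denominator tends to zero, and hence so does $L_n$.

Now fix an integer $K$ and let $J_t=\one\{H_1^2+\cdots+H_t^2\le K\}$. This indicator is determined by the first $t-1$ steps, and $\sum_tJ_tH_t^2\le K$. Therefore $\E\sum_tJ_tX_t^2\le2K$. The martingale $\sum_{t\le n}J_t(X_t+H_t^2)$ has second moment at most $2K$, so it converges almost surely. On $\{D\le K\}$ all $J_t$ equal one, so both $\sum_tX_t$ and $\sum_tX_t^2$ converge almost surely on that event. Then $\sum_t\log(1+X_t)$ converges, and $L_n$ has a positive limit. A union over $K$ completes the proof. \qed

\section{Proofs for Section~\ref{sec:repair}}\label{app:repair}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
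By Theorem~\ref{thm:memoryless}, it suffices to show that the condition is equivalent to \eqref{eq:star}. Let
\[
H_0^2=1-\sqrt{\varepsilon\varepsilon'}-\sqrt{(1-\varepsilon)(1-\varepsilon')},
\]
the squared Hellinger distance between the two stopping decisions. Then
\[
H^2(\pi_{r,\varepsilon},\pi_{r',\varepsilon'})=H_0^2+\sqrt{(1-\varepsilon)(1-\varepsilon')}\;H^2(r,r'),
\]
and $\frac12(\sqrt\varepsilon-\sqrt{\varepsilon'})^2\le H_0^2\le|\varepsilon-\varepsilon'|$.

If the condition of the theorem holds, the left side is at most $\varepsilon'+\varepsilon+H^2(r,r')\le(1+1/c)\varepsilon'$. This is \eqref{eq:star}.

Conversely, assume \eqref{eq:star}. Then
\[
\varepsilon\le2\varepsilon'+2(\sqrt\varepsilon-\sqrt{\varepsilon'})^2\le(2+4\kappa)\varepsilon'.
\]
If $\varepsilon,\varepsilon'\le\frac12$, the identity above gives $H^2(r,r')\le2\kappa\varepsilon'$. Otherwise $\varepsilon'\ge1/(4+8\kappa)$, so $H^2(r,r')\le1\le(4+8\kappa)\varepsilon'$. The condition thus holds with $c=1/(6+12\kappa)$.
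\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:models}]
By Lemma~\ref{lem:stop}, $\sum_{t\le|Y|}q_t(\eos)$ is almost surely finite. If the series in the theorem diverges for every $y$ and $q_t(\eos)\ge p_t(\eos)$, this sum is infinite on every infinite sequence. Hence $q(|Y|=\infty)=0$.

Conversely, suppose the series converges for some $y\in\Sigma^\infty$. Consider the algorithm that at step $t$ outputs \eos{} with probability $p_t(\eos)$, and the $t$-th token of $y$ otherwise. It produces $y$ with probability $\prod_t(1-p(\eos\mid y_{<t}))>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}

The last assertion follows from the first one and Theorem~\ref{thm:memoryless}, so we prove the first.

\paragraph{The model to be simulated.}
The inequality \eqref{eq:bad} is strict, so by (R1) each $\pi^j$ can be chosen dyadic. The proof of Theorem~\ref{thm:main} adds only the uniform distribution, which is dyadic too. We thus obtain a consistent model $p^*$ with dyadic logits $z^*(w)\in\mathbb{R}^V$ at every prefix $w$, whose decoded distribution satisfies $q^*(|Y|=\infty)\ge1-\delta/2$. By (R2), choose $s_0\ge0$ with $\sum_{s\ge s_0}\varphi(\sigma_s)(\eos)\le\delta/2$.

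\paragraph{The tape.}
We describe $p^*$ on an infinite tape, which is read at one instruction per step. There are $N=2|V|+6$ instructions, numbered $0,\ldots,N-1$:
\[
\ins{reset},\quad\ins{half},\quad\ins{add}_v^+,\ \ins{add}_v^-\ \ (v\in V),\quad\ins{inc},\quad\ins{emit},\quad\ins{wait},\quad\ins{jump}.
\]
The tape is a concatenation of finite records $R_0R_1R_2\cdots$. If $w$ is the prefix with number $n$ in \eqref{eq:index}, then
\[
R_n=\ins{reset}\ \ \ins{half}^{\,\ell}\ \ (\text{additions})\ \ \ins{inc}^{(m-1)n}\ \ \ins{emit}\ \ \ins{wait}^{\,s+1}\ \ \ins{jump}.
\]
Here $\ell\ge0$ is chosen so that $2^\ell z^*(w)$ is an integer vector. The additions consist, for each $v\in V$, of $2^\ell|z_v^*(w)|$ copies of $\ins{add}_v^+$ or $\ins{add}_v^-$, according to the sign of $z_v^*(w)$. Finally $s=s_0+t-1$, where $t$ is the position of this $\ins{emit}$ on the tape. The records are defined one after another, so $t$ is known when it is needed.

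\paragraph{The state.}
The state contains a scale $\lambda$, a tape code $\alpha$, a mode $b$, a counter $\nu$, a unit $\xi$, registers $z_v$ for $v\in V$, and latches $\zeta_v$ for $v\in\Sigma$. In the state $h_{t-1}$ that predicts $y_t$, we will have $\lambda=2^{s_0+t-1}$, and the \emph{current} instruction will be the $t$-th on the tape.

We store the tape in one real number, by the Cantor-set encoding of \citet{siegelmann}. With $K=2N$ and unread instructions $i_1i_2\cdots$,
\[
\alpha=\lambda\sum_{j\ge1}2i_jK^{-j}.
\]
Initially $\lambda=2^{s_0}$, $\alpha$ encodes the whole tape, and $b,\nu,\xi,z,\zeta$ are zero.

Write $[x]=\min\{\lambda,\max\{0,x\}\}$. Since $K\alpha/\lambda\in[2i_1,2i_1+1)$, the quantity
\[
I_i=[K\alpha-(2i-1)\lambda]-[K\alpha-(2i+1)\lambda]
\]
equals $\lambda$ if $i$ is the current instruction, and $0$ otherwise. Write also $g(x,J)=\max\{-J,\min\{x,J\}\}$. This gate equals $0$ if $J=0$, and equals $x$ if $J=\lambda\ge|x|$.

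\paragraph{The network.}
Let $E=\min\{b,I_{\ins{emit}}\}$. On reading a token $y$, the state is updated by
\begin{align*}
\lambda'&=2\lambda,\\
\alpha'&=2\Big(K\alpha-\sum_i2i\,I_i\Big),\\
b'&=2\Big(\min\{I_{\ins{reset}},\lambda-[\nu]\}+\min\{\lambda-I_{\ins{reset}},b\}\Big),\\
\nu'&=2\Big(\nu+\min\{b,I_{\ins{inc}}\}+\sum_{v\in\Sigma}(\iota(v)-1)\min\{I_{\ins{jump}},\zeta_v\}-\min\{\lambda-b,I_{\ins{jump}}\}\Big),\\
\zeta_v'&=\min\big\{2(\lambda-I_{\ins{reset}}),\ 4\zeta_v+\min\{E,e_v(y)\}\big\},\\
\xi'&=g(\xi,\lambda-I_{\ins{reset}})+\min\{1,I_{\ins{reset}}\}-\tfrac12\,g(\xi,I_{\ins{half}}),\\
z_v'&=g(z_v,\lambda-I_{\ins{reset}})+g(\xi,I_{\ins{add}_v^+})-g(\xi,I_{\ins{add}_v^-}).
\end{align*}
The logits of a state are
\[
o_v=g(z_v,E)-(\lambda-E)\,\one\{v=\eos\}.
\]
We append them to the state as extra coordinates, which the output layer selects. All of these maps are compositions of rational affine maps, minima and maxima. They therefore form a finite ReLU network that depends only on $V$.

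\paragraph{Its behavior.}
The updates preserve the encoding of the tape and the relations $b\in\{0,\lambda\}$, $0\le\xi\le1\le\lambda$ and $|z_v|\le\lambda$. The last holds because $z_v$ is either cleared or changes by at most one, while $\lambda$ doubles. So each gate either passes its argument or returns zero.

Suppose $\nu/\lambda$ is a nonnegative integer at the start of a record $R_n$, as it is for $R_0$. The instruction $\ins{reset}$ sets $z=0$, $\zeta=0$ and $\xi=1$. It sets $b/\lambda$ to one if $\nu=0$, and to zero otherwise. There are two cases.

If $\nu>0$, the record is \emph{skipped}. We have $E=0$ throughout it, the latches stay zero, $\ins{inc}$ has no effect, and $\ins{jump}$ lowers $\nu/\lambda$ by one.

If $\nu=0$, the record is \emph{executed}. Let $w$ be the prefix with number $n$. When $\ins{emit}$ is current, we have $z=z^*(w)$, $\nu/\lambda=(m-1)n$ and $E=\lambda=2^s$. The network therefore predicts $p^*(\cdot\mid w)$; call this step \emph{active}. If an ordinary token $v$ is drawn, then $\zeta_v$ becomes $1$, the other latches stay zero, and $\lambda$ becomes $2^{s+1}$. After $j\le s+1$ waits, $\zeta_v=4^j$ and $\lambda=2^{s+1+j}$. So $\zeta_v=\lambda$ when $\ins{jump}$ is current, and $\nu/\lambda$ becomes $(m-1)n+\iota(v)-1$. That many records are then skipped, and the next executed record has number
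\[
n+1+(m-1)n+\iota(v)-1=mn+\iota(v)=n(wv).
\]

By induction, at each active step the network predicts $p^*(\cdot\mid w)$, where $w$ lists the tokens drawn at the earlier active steps. Along every infinite sequence there are infinitely many active steps. At any other step $t$ we have $E=0$, so the network predicts $\sigma_{s_0+t-1}$.

\paragraph{Consistency and non-termination.}
We can sample from the network as follows. Draw $Y^*\sim p^*$ and independent tokens $\chi_t\sim\sigma_{s_0+t-1}$. Use the successive tokens of $Y^*$ at the active steps and $\chi_t$ at every other step $t$, stopping at the first \eos. The result is finite whenever $Y^*$ is finite. Hence the network is consistent.

The decoded sequence is obtained in the same way from $Y^*\sim q^*$ and $\chi_t\sim\varphi(\sigma_{s_0+t-1})$, because $\varphi$ is memoryless. It is infinite whenever $Y^*$ is infinite and no $\chi_t$ equals \eos. Therefore
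\[
q(|Y|=\infty)\ge1-\frac\delta2-\sum_{s\ge s_0}\varphi(\sigma_s)(\eos)\ge1-\delta ,
\]
as required. \qed

\end{document}
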